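\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbox}{d_\square}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp conditions for sparse graph convergence\\ under respondent driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A respondent-driven sample with $N$ referrals is drawn from a graphon and clumped into $n$ bins. For a single chain of referrals, we show that the resulting graphs converge to the graphon in the cut norm if and only if the graphon is connected and $n\ll N\ll n^2$. This removes the bounds on the transition density, the stationarity and the polynomial growth of $N$ assumed by Athreya and R\"ollin. We also characterise the referral trees for which convergence holds for all connected graphons, and we give a reweighting that restores convergence under differential recruitment. The main tool is a coupling with a graph that has independent edges.
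\end{abstract}

\section{Introduction}

In Respondent Driven Sampling (RDS), due to \citet{H97}, members of a hidden population are asked to bring some of their contacts into a survey. The outcome is a tree of referrals, and one would like to know how much of the underlying network can be recovered from it.

\citet{AR16} studied this question for dense graphs, with the network modelled by a graphon. In \citet{AR18}, they clump the participants into $n$ bins and join two bins if one of the $N$ referrals runs between them. Their Theorem~3.1 says that these sparse graphs, once rescaled, converge almost surely to the graphon. It assumes that the referrals form a single stationary chain, that $N\sim\lambda n^{1+\alpha}$ with $0<\alpha<1$, and that the transition density lies between a positive constant and an integrable function. The lower bound puts every two types of individuals in contact. It therefore excludes bipartite networks, block models with an empty block, networks with only short-range contacts, and all slowly mixing chains. The same authors point out that clumping is biased under \emph{differential recruitment}, where the number of recruits depends on the type of the recruiter, and they ask for a theory based on branching processes.

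We strengthen their theorem in three ways. First, for a single chain and an arbitrary integrable graphon, almost sure convergence holds exactly when the graphon is connected, $N/n\to\infty$ and $N/n^2\to0$. The clumped graph then agrees, up to $o(N)$ edges, with a graph whose edges are independent. Second, we find necessary and sufficient conditions on a sequence of referral trees for convergence in probability to hold for every connected graphon. Third, we let the number of recruits depend in an unknown way on the recruiter's type and on the past. With a bounded number of coupons and a uniform integrability condition, weights computed from the sample alone restore almost sure convergence.

The proof of \citet{AR18} relies on a finite mixing time and the Stein--Chen method. We instead use the classical description of a Markov chain by one independent list of destinations per state \citep[see][]{B61}. \citet{BL13} used such lists to show that walks of length of order $n^2$ on quasirandom graphs leave a quasirandom trace, and they also treated tree-indexed walks. Our bins do not form a Markov chain, so the lists are only approximate, and we control the error by Lebesgue differentiation. The number of visits to the bins is handled by a union bound, as in the work of \citet{D83} on histograms, combined with the ergodic theorem. The scale $N\gg n$ is known from Markov chains with a fixed number of blocks and positive transition probabilities; see \citet{SPY20} for clustering and \citet{SS23} for spectral norm bounds. Here neither a block structure nor a mixing rate is needed.

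Section~\ref{sec:sgc} fixes notation, and Section~\ref{sec:model} contains the model and the three theorems. These are proved in Sections~\ref{sec:p1}--\ref{sec:p3}. Section~\ref{sec:disc} treats dense sequences and the exact order of the error, and lists open problems.

\section{Sparse graph convergence}\label{sec:sgc}

We need only a small part of the theory developed by \citet{BR09} and \citet{BCCZ}.

\paragraph{Weighted graphs.}
For $i\in[n]=\{1,\dots,n\}$, let $A_i=[(i-1)/n,i/n)$ be the $i$th \emph{bin}, with the point $1$ added to $A_n$. Let $\iota(x)$ be the index of the bin containing $x$, and let $\cA_n$ be the family of the $2^n$ unions of bins. A weighted graph on $[n]$, possibly with loops, is identified with the function that equals the weight of $ij$ on $A_i\times A_j$. Edges of simple graphs have weight one. For integrable $W,W'$ on $[0,1]^2$, put
\[
 \dbox(W,W')=\sup_{S,T\subseteq[0,1]}\Bigl|\int_{S\times T}(W-W')\Bigr|,
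\]
the supremum being over Borel sets. If both functions are constant on each $A_i\times A_j$, it suffices to take $S,T\in\cA_n$.

\paragraph{Graphons.}
A graphon is a symmetric, integrable Borel function $\kappa:[0,1]^2\to[0,\infty)$ with positive integral. Multiplying $\kappa$ by a constant will not affect the sampling, so \emph{we assume $\|\kappa\|_1=1$ throughout}. We use the same symbol for a density and its measure, and write $\mu(f)=\int f\,d\mu$. Let $\kappa_{ij}=\kappa(A_i\times A_j)$, and let $\kappa_n$ equal $n^2\kappa_{ij}$ on $A_i\times A_j$. Approximating $\kappa$ by continuous functions shows that
\begin{equation}\label{bn}
 b_n:=\|\kappa_n-\kappa\|_1+\sum_{i}\kappa_{ii}\to0 .
\end{equation}
Define
\[
 \pi(x)=\int_0^1\kappa(x,y)\,dy,\qquad p(x,y)=\frac{\kappa(x,y)}{\pi(x)},
\]
with $p(x,\cdot)=\pi$ if $\pi(x)\in\{0,\infty\}$. Write $Pf(x)=\int p(x,y)f(y)\,dy$, and let $\mu P$ be the density $\int p(x,\cdot)\,\mu(dx)$. Then $\pi P=\pi$, and $P$ is a self-adjoint contraction of $L_2(\pi)$ with
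\begin{equation}\label{dirichlet}
 \langle f,f\rangle\mp\langle f,Pf\rangle=\frac12\iint\bigl(f(x)\mp f(y)\bigr)^2\kappa(x,y)\,dx\,dy .
\end{equation}
We call $\kappa$ \emph{connected} if $\kappa(B\times B^c)>0$ whenever $0<\pi(B)<1$. In that case, by considering level sets, a function with $f(x)=f(y)$ for $\kappa$-almost all $(x,y)$ is $\pi$-almost everywhere constant. By \eqref{dirichlet}, only constants are then fixed by $P$, so the stationary chain with kernel $P$ is ergodic.

\paragraph{Graphs with independent edges.}
Given $N=N(n)$, let $H_n$ be the simple graph on $[n]$ in which the edges $ij$ are present independently with probabilities $1-\exp(-2N\kappa_{ij})$. For $t>0$, put
\[
 \kappa^{(t)}=\frac{1-e^{-2t\kappa}}{2t}.
\]
This function is strictly smaller than $\kappa$ where $\kappa>0$, and it increases to $\kappa$ as $t\downarrow0$. Hence, for any positive sequence $(t_n)$,
\begin{equation}\label{poisson}
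 \dbox(\kappa^{(t_n)},\kappa)=\|\kappa-\kappa^{(t_n)}\|_1\to0\quad\text{if and only if}\quad t_n\to0 .
\end{equation}

\section{Model and main results}\label{sec:model}

\subsection{Constructing a random graph from RDS}

\paragraph{Referral schemes.}
Participants $0,1,2,\dots$ have labels $X_0,X_1,X_2,\ldots\in[0,1]$, adapted to a filtration $(\cF_m)$. The law of the seed $X_0$ is absolutely continuous with respect to $\pi$ and does not depend on $n$. Participant $m\ge1$ is recruited by participant $R_m\in\{0,\dots,m-1\}$, where $R_m$ is $\cF_{m-1}$-measurable. Writing $Y_m=X_{R_m}$, we require
\[
 \IP[X_m\in dy\mid\cF_{m-1}]=p(Y_m,y)\,dy .
\]
We consider three kinds of scheme.
\begin{itemize}
\item In the \emph{single chain}, $R_m=m-1$. This is the model of \citet{AR18}.
\item In a \emph{tree scheme}, $R_1,\dots,R_N$ are deterministic and may depend on $n$. They define a rooted tree on $\{0,\dots,N\}$.
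\item In a \emph{branching scheme}, participant $v$ has an $\cF_v$-measurable quota $Z_v\in\{0,\dots,c\}$ of recruits, and quotas are used in order of arrival, so that $R_m=\min\{v:Z_0+\dots+Z_v\ge m\}$. We require that
\[
 Z_0+\dots+Z_v\ge v+1\quad(v\ge0),\qquad \IP[Z_v\ge1\mid\cF_{v-1},X_v]\ge\theta\quad(v\ge1).
\]
Here $c<\infty$ and $\theta>0$ are constants. The first condition says that recruitment does not stop.
\end{itemize}
In the first and third case, one infinite sequence of participants serves for all $n$.

\paragraph{The clumped graph.}
Let $N=N(n)$ be positive integers, and let
\[
 M_{ij}=\#\{1\le m\le N: Y_m\in A_i,\ X_m\in A_j\}.
\]
The graph $G_n$ is the simple graph on $[n]$ in which distinct $i$ and $j$ are adjacent if $M_{ij}+M_{ji}>0$.

\paragraph{The reweighted graph.}
Suppose $N\ge n$ and put $L=(N/n)^{1/4}$. Call $w\in[0,L]^n$ \emph{admissible} if $\sum_{i,j}w_iM_{ij}=N$; for instance, $w\equiv1$ is admissible. Let $\hat w$ be any admissible vector that minimises
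\[
 J(w)=\frac1N\sum_j\Bigl|\sum_i\bigl(w_iM_{ij}-w_jM_{ji}\bigr)\Bigr| .
\]
Thus $\hat w$ balances the weighted referrals into and out of the bins as well as possible. It solves a linear programme that involves only the observed counts. Let $\hat G_n$ be the weighted graph with weights $\hat w_iM_{ij}+\hat w_jM_{ji}$ for $i,j\in[n]$.

\subsection{Main results}

We are interested in the statement
\begin{equation}\label{conv}
 \dbox\Bigl(\frac{n^2}{2N}G_n,\ \kappa\Bigr)\to0\qquad\text{as }n\to\infty .
\end{equation}
\citet{AR18} prove that it holds almost surely for the stationary single chain if $N\sim\lambda n^{1+\alpha}$, with $\lambda>0$ and $0<\alpha<1$, under the following condition.
\begin{description}
\item[Assumption (K1).] For some $\delta>0$ and some integrable $\varphi$, we have $\delta\le p(x,y)\le\varphi(y)$ for all $x,y$.
\end{description}
Their statement shows the factor $n^2/N$, but their proof gives each edge weight $1/2$, which amounts to \eqref{conv}. Our first theorem gives the exact range of validity, together with a stronger conclusion.

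\begin{theorem}\label{t1}
Consider the single chain, for any graphon $\kappa$ and any sequence $N$.
\begin{enumerate}
\item[(i)] If $\kappa$ is connected and $N/n\to\infty$, then the graphs $H_n$ can be constructed on an extension of the probability space so that, almost surely,
\begin{equation}\label{strong}
 \frac{|E(G_n)\triangle E(H_n)|}{N}\to0\qquad\text{and}\qquad \dbox\Bigl(\frac{n^2}{2N}G_n,\ \kappa^{(N/n^2)}\Bigr)\to0 .
\end{equation}
\item[(ii)] If $\kappa$ is connected, $N/n\to\infty$ and $N/n^2\to0$, then \eqref{conv} holds almost surely. If any of these three conditions fails, then \eqref{conv} does not hold even in probability.
\end{enumerate}
\end{theorem}

For a tree scheme, let $D_v=\#\{1\le m\le N:R_m=v\}$, let $\dist$ be the distance in the tree, and let $U,V$ be independent and uniform on $\{1,\dots,N\}$.
\begin{description}
\item[Assumption (T1).] $nD_{R_U}/N\to0$ in probability.
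\item[Assumption (T2).] $\dist(U,V)\to\infty$ in probability.
\end{description}
Assumption (T2) is the geometric condition in the ergodic theorem of \citet{W25}, which concerns one fixed test function. Assumption (T1) says that the family of a typical participant is small compared with the average size of a bin. It implies $N/n\to\infty$, because $D_{R_U}\ge1$.

\begin{theorem}\label{t2}
Consider a tree scheme.
\begin{enumerate}
\item[(i)] If $\kappa$ is connected and (T1) and (T2) hold, then the graphs $H_n$ can be constructed so that \eqref{strong} holds in probability.
\item[(ii)] The convergence \eqref{conv} holds in probability for every connected graphon and every seed law as above if and only if (T1) and (T2) hold and $N/n^2\to0$.
\end{enumerate}
\end{theorem}

For trees of bounded degree, whatever their shape, the conditions in (ii) reduce to $n\ll N\ll n^2$.

Once the tree depends on the labels, \eqref{conv} can fail. Take $\kappa\equiv1$, and let $Z_v=2$ if $X_v<1/2$ and $Z_v=1$ otherwise. In the limit, one third of the $Y_m$ and one half of the $X_m$ lie in $[1/2,1]$. For even $n$, the integral of $\frac{n^2}{2N}G_n$ over $[1/2,1]\times[0,1]$ is therefore at most $5/12+o(1)$, whereas that of $\kappa$ is $1/2$. Reweighting removes this bias under the following condition.
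\begin{description}
\item[Assumption (K2).] $\sup_x p(x,B)\to0$ as $\pi(B)\to0$, where $p(x,B)=\int_Bp(x,y)\,dy$.
\end{description}
Under (K1) we have $\pi=\pi P\ge\delta$ almost everywhere, so (K1) implies both (K2) and connectedness. Assumption (K2) imposes no lower bound on $p$.

\begin{theorem}\label{t3}
Let $\kappa$ be connected and satisfy (K2), and let $N/n\to\infty$. Then, for every branching scheme,
\[
 \dbox\Bigl(\frac{n^2}{2N}\hat G_n,\ \kappa\Bigr)\to0\qquad\text{almost surely.}
\]
\end{theorem}

\section{Proof of Theorem~\ref{t1}}\label{sec:p1}

Let $\nu=N^{-1}\sum_{m=1}^N\delta_{Y_m}$ be the empirical distribution of the recruiters. For probability measures $\mu,\mu'$, put
\[
 |\mu-\mu'|_n=\sum_i|\mu(A_i)-\mu'(A_i)|=2\max_{S\in\cA_n}\bigl(\mu(S)-\mu'(S)\bigr).
\]
The variation of the transition density within a bin is measured by
\[
 \omega_n(x)=\|p(x,\cdot)-\bar p_{\iota(x)}\|_1\in[0,2],\qquad\text{where }\bar p_i=n\int_{A_i}p(z,\cdot)\,dz .
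\]
The plan is to show that $G_n$ is close to $H_n$ as soon as $|\nu-\pi|_n$ and $\nu(\omega_n)$ are small, and to obtain the latter from the ergodic theorem.

An event holds \emph{with overwhelming probability} if it fails with probability $O(e^{-n})$. By the Borel--Cantelli lemma, such events almost surely hold for all large $n$. We use two standard inequalities. If $\xi_m\in[0,a_m]$ are adapted, and the constants $a_m$ satisfy $\sum_m a_m^2\le a$, then the Azuma--Hoeffding inequality gives
\begin{equation}\label{azuma}
 \IP\Bigl[\Bigl|\sum_m\bigl(\xi_m-\IE[\xi_m\mid\cF_{m-1}]\bigr)\Bigr|>2\sqrt{na}\Bigr]\le2e^{-8n}.
\end{equation}
If $\zeta$ is Poisson, or a sum of independent $[0,1]$-valued variables, and if $\IE\zeta\le2N$ and $N\ge n$, then Bernstein's inequality gives
\begin{equation}\label{bern}
 \IP\bigl[|\zeta-\IE\zeta|>6\sqrt{nN}\bigr]\le2\exp\Bigl(-\frac{36nN}{4N+4\sqrt{nN}}\Bigr)\le2e^{-4n}.
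\end{equation}
With overwhelming probability, either bound holds simultaneously for $O(4^n)$ given sums.

We begin with a substitute for continuity of $p$. It rests only on the separability of $L_1$.

\begin{lemma}\label{rows}
For every graphon the following hold, with $\mu,\mu'$ arbitrary probability measures.
\begin{enumerate}
\item[(a)] $\omega_n\to0$ almost everywhere. In particular, $\pi(\omega_n)\to0$.
\item[(b)] $\|(\one_S\mu)P-(\one_S\mu')P\|_1\le|\mu-\mu'|_n+\mu(\omega_n)+\mu'(\omega_n)$ for all $S\in\cA_n$.
\item[(c)] For each $\eps>0$ there are a Borel partition $B_1,\dots,B_k$ of $[0,1]$ and a function $0\le r\le2$, not depending on $\mu,\mu'$, such that $\pi(r)\le\eps$ and
\[
 \|\mu P-\mu'P\|_1\le\sum_{l=1}^k|\mu(B_l)-\mu'(B_l)|+\mu(r)+\mu'(r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be an $L_1$-dense sequence in the set of probability densities, and put $r_l(x)=\|p(x,\cdot)-g_l\|_1$. Then
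\[
 \omega_n(x)\le r_l(x)+n\int_{A_{\iota(x)}}r_l(z)\,dz .
\]
By Lebesgue's differentiation theorem, $\limsup_n\omega_n(x)\le2\inf_lr_l(x)=0$ for almost every $x$. This proves (a).

For (b), replace $p(x,\cdot)$ by $\bar p_{\iota(x)}$, at a cost of at most $\mu(\omega_n)+\mu'(\omega_n)$. What remains is $\sum_{A_i\subseteq S}(\mu(A_i)-\mu'(A_i))\bar p_i$, whose norm is at most $|\mu-\mu'|_n$.

For (c), choose $k$ so large that $r=\min_{l\le k}r_l$ has $\pi(r)\le\eps$. Let $B_l$ be the set where the minimum is first attained at $l$. Replace $p(x,\cdot)$ by $g_l$ on $B_l$, and argue as in (b).
\end{proof}

The next lemma is the central step. It applies to every referral scheme, and its proof is an approximate, Poissonised form of the list construction mentioned in the introduction. For the single chain we shall take $\rho=\pi$; other choices are needed for trees on bipartite graphons.

\begin{lemma}\label{couple}
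Let $N\ge n$, and let $\rho$ be a probability density with
\begin{equation}\label{balance}
 \rho(x)p(x,y)+\rho(y)p(y,x)=2\kappa(x,y)\qquad\text{almost everywhere.}
\end{equation}
We allow $\rho$ to be selected by $X_0$ from finitely many such densities. Then $H_n$ can be constructed, using auxiliary randomness, so that with overwhelming probability
\[
 \frac{|E(G_n)\triangle E(H_n)|}{N}\le|\nu-\rho|_n+\nu(\omega_n)+2\pi(\omega_n)+22\sqrt{n/N}.
\]
\end{lemma}

\begin{proof}
By conditioning, we may take $\rho$ to be deterministic. Integrating \eqref{balance} over $y$ gives $\rho\le2\pi$. Put $Q_{ij}=\bar p_i(A_j)$. Let $K_1,\dots,K_n$ be independent Poisson variables with means $N\rho(A_i)$, independent of the scheme, and add them to $\cF_0$. At each step we also add a fresh uniform variable to the filtration. We modify the counts $M_{ij}$ in three stages.

\emph{Destinations.} Given $\cF_{m-1}$, the law of $\iota(X_m)$ is within total variation distance $\omega_n(Y_m)/2$ of row $\iota(Y_m)$ of $Q$. By maximal coupling, realised with the $m$th uniform variable, there is an $\cF_m$-measurable $\eta_m\in[n]$ such that
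\[
 \IP[\eta_m=j\mid\cF_{m-1}]=Q_{\iota(Y_m)j},\qquad \IP[\eta_m\ne\iota(X_m)\mid\cF_{m-1}]\le\omega_n(Y_m)/2 .
\]
Redirect step $m$, so that it leads from $\iota(Y_m)$ to $\eta_m$. By \eqref{azuma}, with overwhelming probability this changes the count matrix, in $\ell_1$-norm, by at most
\begin{equation}\label{c1}
 2\,\#\{m\le N:\eta_m\ne\iota(X_m)\}\le N\nu(\omega_n)+4\sqrt{nN}.
\end{equation}

\emph{Row sums.} Retain a step out of $i$ only if it is among the first $K_i$ such steps. After time $N$, go through the bins in order, and add steps out of $i$ with fresh destinations drawn from row $i$ of $Q$ until exactly $K_i$ steps out of $i$ are retained. Let $M'_{ij}$ count the retained steps from $i$ to $j$. Applying \eqref{bern} to the $2^n$ sums $\sum_{i\in I}K_i$, $I\subseteq[n]$, we see that with overwhelming probability this stage changes the counts by
\begin{equation}\label{c2}
 \sum_i|N\nu(A_i)-K_i|\le N|\nu-\rho|_n+12\sqrt{nN}.
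\end{equation}

To find the law of $M'$, fix $z_{ij}\in(0,1]$ and put $\bar z_i=\sum_jQ_{ij}z_{ij}$. Form a running product in which a retained step from $i$ to $j$ contributes $z_{ij}/\bar z_i$ and any other step contributes $1$. The origin of a step, and whether it is retained, are known before its destination is drawn. Given $K=(K_i)$, the product is therefore a martingale of mean one with at most $N+\sum_iK_i$ steps. Hence
\[
 \IE\Bigl[\prod_{i,j}z_{ij}^{M'_{ij}}\Bigm|K\Bigr]=\prod_i\bar z_i^{K_i},
 \qquad
 \IE\prod_{i,j}z_{ij}^{M'_{ij}}=\prod_{i,j}\exp\bigl(N\rho(A_i)Q_{ij}(z_{ij}-1)\bigr).
\]
So the $M'_{ij}$ are independent Poisson variables with means $\lambda'_{ij}=N\rho(A_i)Q_{ij}$.

\emph{Means.} Put $\lambda_{ij}=N\int_{A_i}\rho(x)p(x,A_j)\,dx$, so that $\sum_{i,j}|\lambda_{ij}-\lambda'_{ij}|\le N\rho(\omega_n)\le2N$. By thinning $M'_{ij}$, or by adding an independent Poisson variable to it, we obtain independent Poisson variables $M^*_{ij}$ with means $\lambda_{ij}$. The total change is Poisson with mean $\sum_{i,j}|\lambda_{ij}-\lambda'_{ij}|$. By \eqref{bern}, with overwhelming probability
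\begin{equation}\label{c3}
 \sum_{i,j}|M^*_{ij}-M'_{ij}|\le2N\pi(\omega_n)+6\sqrt{nN}.
\end{equation}

Join distinct $i$ and $j$ if $M^*_{ij}+M^*_{ji}>0$. By \eqref{balance}, $\lambda_{ij}+\lambda_{ji}=2N\kappa_{ij}$, so this graph has the law of $H_n$. It differs from $G_n$ in at most $\sum_{i,j}|M_{ij}-M^*_{ij}|$ edges, and it remains to add \eqref{c1}--\eqref{c3}.
\end{proof}

The third lemma is the usual concentration argument for independent edges.

\begin{lemma}\label{indep}
Let $N\ge n$ and $t=N/n^2$. Under any coupling of $G_n$ and $H_n$, with overwhelming probability
\[
 \dbox\Bigl(\frac{n^2}{2N}G_n,\ \kappa^{(t)}\Bigr)\le\frac{|E(G_n)\triangle E(H_n)|}{N}+6\sqrt{n/N}+b_n .
\]
\end{lemma}

\begin{proof}
The first term on the right is the $L_1$-distance between $\frac{n^2}{2N}G_n$ and $W=\frac{n^2}{2N}H_n$. For $S,T\in\cA_n$, the variable $N\int_{S\times T}W$ is a sum of independent $[0,1]$-valued variables, one for each pair $i<j$, and has mean at most $N$. By \eqref{bern}, $\dbox(W,\IE W)\le6\sqrt{n/N}$ with overwhelming probability. The function $\IE W$ vanishes on the diagonal squares and equals $(1-e^{-2t\kappa_n})/(2t)$ elsewhere. Since $u\mapsto(1-e^{-2tu})/(2t)$ is $1$-Lipschitz on $[0,\infty)$ and vanishes at $0$, we have $\|\IE W-\kappa^{(t)}\|_1\le b_n$.
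\end{proof}

The last lemma is deterministic. It quantifies the known fact that graphs of bounded average degree cannot approximate a non-zero kernel in the cut norm \citep[see][]{BR11}. The proof uses Khintchine's inequality in the manner of Littlewood's mixed-norm inequality. For independent edges, the same order of error appears in \citet{KV19}.

\begin{lemma}\label{lower}
Suppose $N/n^2\to0$, possibly along a subsequence. There is $\gamma>0$, depending only on $\kappa$, such that for all large $n$ in the subsequence and every simple graph $F$ on $[n]$,
\[
 \dbox\Bigl(\frac{n^2}{2N}F,\ \kappa\Bigr)\ge\gamma\min\bigl\{1,\sqrt{n/N}\bigr\}.
\]
\end{lemma}

\begin{proof}
Call the left side $\eps$; we may assume $\eps\le1/8$. The degrees of $F$ then sum to between $7N/4$ and $9N/4$. Choose $\Lambda$ so that every set of Lebesgue measure at most $3/\Lambda$ has $\pi$-measure at most $1/8$. The bins of degree larger than $\Lambda N/n$ form such a set, so their degrees sum to at most $2N(1/8+\eps)\le N/2$.

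Call an ordered pair $(i,j)$ heavy if $\kappa_{ij}>1/(4N)$. There are at most $4N$ heavy pairs. Their squares have total area at most $4N/n^2\to0$, and hence total $\kappa$-measure $o(1)$. Their number is therefore at most $4N\cdot o(1)$, which is below $N/4$ for large $n$.

For $i$ of degree at most $\Lambda N/n$, let $d_i$ be the number of neighbours $j$ for which $(i,j)$ is not heavy, and put $d_i=0$ for all other $i$. Then $\sum_id_i\ge N$. Let $u_{ij}=F_{ij}/(2N)-\kappa_{ij}$, which is at least $1/(4N)$ for each pair just counted. If $\xi_j$ are independent uniform signs, Khintchine's inequality gives
\[
 4\eps\ge\IE\sum_i\Bigl|\sum_ju_{ij}\xi_j\Bigr|
 \ge\frac12\sum_i\Bigl(\sum_ju_{ij}^2\Bigr)^{1/2}
 \ge\frac1{8N}\sum_i\sqrt{d_i}
 \ge\frac{1}{8\sqrt{\Lambda N/n}} .
\]
The first inequality follows by splitting the rows and the columns according to sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
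(i) By Lemmas~\ref{couple} and~\ref{indep} with $\rho=\pi$, together with \eqref{bn} and Lemma~\ref{rows}(a), it suffices to show that almost surely
\begin{equation}\label{goal}
 \nu(\omega_n)\to0\qquad\text{and}\qquad|\nu-\pi|_n\to0 .
\end{equation}
The law of the chain is absolutely continuous with respect to the stationary law, so we may prove \eqref{goal} for the stationary chain. By Birkhoff's theorem, $\nu(f)\to\pi(f)$ almost surely for each bounded $f$. Thus $\limsup_n\nu(\omega_n)\le\pi(\sup_{l\ge k}\omega_l)$ for every $k$, and the first claim follows from Lemma~\ref{rows}(a).

Similarly, Lemma~\ref{rows}(c) gives $\limsup_n\|\nu P-\pi\|_1\le2\eps$ almost surely for each $\eps>0$. Hence $\|\nu P-\pi\|_1\to0$. Applying \eqref{azuma} to $\xi_m=\one_S(X_m)$, we find that with overwhelming probability
\[
 |\nu(S)-\nu P(S)|\le2\sqrt{n/N}+1/N\qquad\text{for all }S\in\cA_n .
\]
The second claim follows.

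(ii) Sufficiency follows from (i) and \eqref{poisson}. Conversely, suppose that \eqref{conv} holds in probability. Lemma~\ref{lower} rules out a subsequence on which $N/n$ is bounded, so $N/n\to\infty$.

Suppose that $\kappa(B\times B^c)=0$ with $0<\pi(B)<1$. Exchanging $B$ and $B^c$ if necessary, we have $\IP[X_0\in B]>0$. Choose $S_n\in\cA_n$ with $\pi(S_n\triangle B^c)\to0$, and put
\[
 \zeta_n=N^{-1}\#\{0\le m\le N:X_m\in S_n\cap B\}.
\]
For the stationary chain, $\IE\zeta_n\le2\pi(S_n\cap B)\to0$. By absolute continuity, $\zeta_n\to0$ in probability for our chain too. On $\{X_0\in B\}$ the chain almost surely stays in $B$, and then the integral of $\frac{n^2}{2N}G_n$ over $S_n\times[0,1]$ is at most $\zeta_n$. The integral of $\kappa$ over that set tends to $\pi(B^c)>0$, which is a contradiction. So $\kappa$ is connected.

Part (i) now applies and yields $\dbox(\kappa^{(N/n^2)},\kappa)\to0$. By \eqref{poisson}, $N/n^2\to0$.
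\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{sec:p2}

On a tree, $\nu$ need not approach $\pi$: if $\kappa$ is bipartite, most recruiters may lie on one side. The following lemma shows that it still approaches a solution of \eqref{balance}. A second moment calculation takes the place of Birkhoff's theorem.

\begin{lemma}\label{tree}
Let $\kappa$ be connected, and assume (T1) and (T2). For each $n$ there is a density $\rho$ as in Lemma~\ref{couple} such that $|\nu-\rho|_n+\nu(\omega_n)\to0$ in probability.
\end{lemma}

\begin{proof}
The labels have density $g(X_0)$ with respect to their law under a stationary seed, where $g\in L_1(\pi)$ does not depend on $n$. We may therefore assume that $X_0$ has law $\pi$. Then $\IE\nu(\omega_n)=\pi(\omega_n)\to0$. Moreover, by reversibility,
\begin{equation}\label{cov}
 \IE f(X_u)f(X_v)=\langle f,P^{\dist(u,v)}f\rangle,\qquad f\in L_2(\pi).
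\end{equation}

Put $R_0=0$ and $Y_0=X_0$, and let $\nu'=N^{-1}\sum_vD_v\delta_{Y_v}$. Since $\nu=N^{-1}\sum_vD_v\delta_{X_v}$,
\[
 \nu(S)-\nu'P(S)=\sum_{v=0}^N\frac{D_v}{N}\bigl(\one_S(X_v)-p(Y_v,S)\bigr).
\]
By (T1), there are $\eps_n\to0$ with $\IP[D_{R_U}>\eps_nN/n]\le\eps_n$. The terms with $v=0$ or $D_v>\eps_nN/n$ have total weight at most $2\eps_n$. The remaining terms are martingale differences, and their squared weights sum to at most $\eps_n/n$. By \eqref{azuma}, with overwhelming probability
\begin{equation}\label{onestep}
 |\nu-\nu'P|_n\le4\eps_n+4\sqrt{\eps_n}.
\end{equation}

Suppose that $Ps=-s$ for some non-zero $s\in L_2(\pi)$. By \eqref{dirichlet}, $s(x)=-s(y)$ for $\kappa$-almost all $(x,y)$. By connectedness, the product of any two such functions is constant. So the eigenspace is spanned by one function $s$ with values $\pm1$ and $\pi(s)=0$. If $-1$ is not an eigenvalue, put $s=0$. In either case $s(X_m)=-s(Y_m)$ almost surely for $m\ge1$. Thus $\beta=\nu'(s)$ equals $s(X_0)$ times a deterministic number in $[-1,1]$. Define
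\[
 \rho'=(1+\beta s)\pi,\qquad\rho=\rho'P=(1-\beta s)\pi .
\]
Both are probability densities bounded by $2\pi$, and $\rho$ satisfies \eqref{balance}.

Let $f$ be bounded and put $f_0=f-\pi(f)-\pi(fs)s$, so that $\nu'(f)-\rho'(f)=\nu'(f_0)$. The spectral measure of $f_0$ has no atom at $\pm1$, so $\langle f_0,P^kf_0\rangle\to0$ as $k\to\infty$. By \eqref{cov},
\[
 \IE\,\nu'(f_0)^2=\IE\langle f_0,P^\Delta f_0\rangle,\qquad\text{where }\Delta=\dist(R_{R_U},R_{R_V})\ge\dist(U,V)-4 .
\]
This tends to zero by (T2). Lemma~\ref{rows}(c) now gives $\limsup_n\IE\|\nu'P-\rho\|_1\le3\eps$ for each $\eps>0$. Together with \eqref{onestep}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Part (i) follows from Lemmas~\ref{couple}, \ref{indep} and~\ref{tree}. With \eqref{poisson}, it gives sufficiency in (ii).

For necessity we use two graphons with $\pi\equiv1$, and a stationary seed. Let $\deg(v)$ be the degree of $v$ in the tree, and let $\mu=(2N)^{-1}\sum_v\deg(v)\delta_{X_v}$. For $S\in\cA_n$, the integral of $\frac{n^2}{2N}G_n$ over $S\times[0,1]$ is at most $\mu(S)$. Hence $|\mu-\pi|_n\le2\dbox(\frac{n^2}{2N}G_n,\kappa)$, and \eqref{conv} implies
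\begin{equation}\label{deg}
 \IE|\mu-\pi|_n\to0 .
\end{equation}

First take $\kappa\equiv1$, so that the labels are independent and uniform. Fix $\eps>0$. The set $I=\{v:D_v\ge\eps N/n\}$ has at most $n/\eps$ elements, and
\[
 q:=\frac1{2N}\sum_{v\in I}\deg(v)\ge\frac12\,\IP[D_{R_U}\ge\eps N/n].
\]
For $n\ge2$, the event that no member of $I$ has its label in $A_1$ has probability at least $(1-1/n)^{n/\eps}\ge4^{-1/\eps}$. Given this event, $\mu(A_1)$ has mean $(1-q)/n$. By symmetry,
\[
 \IE|\mu-\pi|_n=n\,\IE|\mu(A_1)-1/n|\ge4^{-1/\eps}q .
\]
So $q\to0$, which proves (T1).

Next take $\kappa(x,y)=1+\sigma(x)\sigma(y)/2$, where $\sigma=1$ on $[0,1/2)$ and $\sigma=-1$ elsewhere. Approximating $[0,1/2)$ from inside and outside by unions of bins, we deduce from \eqref{deg} that $\IE\mu(\sigma)^2\to0$. Since $P\sigma=\sigma/2$, formula \eqref{cov} gives
\[
 \IE\mu(\sigma)^2=\sum_{u,v}\frac{\deg(u)\deg(v)}{4N^2}\,2^{-\dist(u,v)}\ge\frac14\,\IE\,2^{-\dist(U,V)},
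\]
which proves (T2). Part (i) now applies, and \eqref{poisson} forces $N/n^2\to0$.
\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{sec:p3}

The assumptions of Theorem~\ref{t3} are in force throughout this section. The measure $\nu$ is now not assumed to converge at all. We show that it leaves out no substantial part of the population, so that nearly balanced weights exist. We then show that any nearly balanced weights turn $\nu$ into an approximation of $\pi$. We use (K2) in the following form, which follows from Markov's inequality:
\begin{equation}\label{ui}
 0\le f_n\le2\ \text{ and }\ \pi(f_n)\to0\qquad\Longrightarrow\qquad\sup_xPf_n(x)\to0 .
\end{equation}
Its first consequence is a uniform version of the mean ergodic theorem.

\begin{lemma}\label{cesaro}
With the supremum taken over all probability measures,
\[
 \eps_k:=\sup_\mu\Bigl\|\frac1k\sum_{j=1}^k\mu P^j-\pi\Bigr\|_1\to0\qquad\text{as }k\to\infty .
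\]
\end{lemma}

\begin{proof}
Let $g_k(x)$ be the norm for $\mu=\delta_x$. By convexity, $\eps_k=\sup_xg_k(x)$. Fix $x$. By (K2), $p(x,\cdot)=f\pi$ for some $f\in L_1(\pi)$, and reversibility gives $\delta_xP^j=(P^{j-1}f)\pi$. The mean ergodic theorem in $L_1(\pi)$ shows that $g_k(x)\to0$. Hence $\pi(g_k)\to0$. Shifting the sum by one index gives $g_k\le Pg_k+2/k$, and \eqref{ui} completes the proof.
\end{proof}

The second lemma controls $\nu$ from above and from below. The upper estimate uses the bound $c$ on the quotas. The lower one follows the sample back through finitely many generations.

\begin{lemma}\label{cover}
Almost surely, $\nu(\omega_n)\to0$, and every sequence $S_n\in\cA_n$ with $\nu(S_n)\to0$ satisfies $\pi(S_n)\to0$.
\end{lemma}

\begin{proof}
Each participant makes at most $c$ referrals. By \eqref{azuma}, with overwhelming probability
\[
 \nu(\omega_n)\le\frac cN\sum_{v=0}^N\omega_n(X_v)\le c\Bigl(\frac2N+\sup_xP\omega_n(x)+4\sqrt{n/N}\Bigr).
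\]
This tends to zero by Lemma~\ref{rows}(a) and \eqref{ui}.

Let $\tau_m=\sum_{v=1}^m\delta_{Y_v}$, so that $\tau_N=N\nu$. Fix $k$, and put $m_0=N$ and $m_{j+1}=\lfloor m_j/c\rfloor-1$. Then $m_k/N\to c^{-k}$. All participants $v\le m_{j+1}$ have used their quotas by step $m_j$. Therefore, for $0\le f\le1$,
\[
 \tau_{m_j}(f)\ge\sum_{v=1}^{m_{j+1}}\one\{Z_v\ge1\}f(X_v).
\]
Given $\cF_{v-1}$, the $v$th summand has mean at least $\theta Pf(Y_v)$. By \eqref{azuma}, with overwhelming probability
\[
 \tau_{m_j}(P^j\one_S)\ge\theta\,\tau_{m_{j+1}}(P^{j+1}\one_S)-2\sqrt{nN}\qquad\text{for all }S\in\cA_n,\ 0\le j<k .
\]
Iterating, and using $\tau_{m_j}\ge\tau_{m_k}$, we get
\[
 \tau_N(S)\ge\theta^k\tau_{m_k}(P^j\one_S)-2k\sqrt{nN}\qquad\text{for }1\le j\le k .
\]
Averaging over $j$ and applying Lemma~\ref{cesaro} gives
\[
 \nu(S)\ge\theta^k\,\frac{m_k}{N}\bigl(\pi(S)-\eps_k\bigr)-2k\sqrt{n/N}\qquad\text{for all }S\in\cA_n .
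\]
Almost surely, for each $k$ this holds for all large $n$. On that event, $\nu(S_n)\to0$ implies $\limsup_n\pi(S_n)\le\eps_k$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
For admissible $w$, let $\nu_w$ be the probability measure $w_{\iota(x)}\nu(dx)$. Apply \eqref{azuma} to $\one_S(Y_m)\one_T(X_m)$ for all $S,T\in\cA_n$. The function $w_{\iota(x)}\one_S(x)/L$ is a convex combination of indicators of sets in $\cA_n$. So, with overwhelming probability,
\begin{equation}\label{weighted}
 \Bigl|\frac1N\sum_{A_i\subseteq S,\,A_j\subseteq T}w_iM_{ij}-\nu_w(\one_SP\one_T)\Bigr|\le2L\sqrt{n/N}=\frac2L
\end{equation}
simultaneously for all admissible $w$ and all $S,T\in\cA_n$. Taking $S=[0,1]$ and noting that $\nu_w(A_j)=N^{-1}\sum_iw_jM_{ji}$, we obtain
\begin{equation}\label{J}
 \bigl|J(w)-|\nu_wP-\nu_w|_n\bigr|\le4/L .
\end{equation}
Fix an outcome for which \eqref{weighted} holds for all large $n$ and the conclusions of Lemma~\ref{cover} hold. The rest of the argument is deterministic.

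Put $a_n=\nu(\omega_n)+1/n$, so that $a_n\to0$. Let $B_n$ be the union of the bins $A_i$ for which
\[
 \nu(\omega_n\one_{A_i})\ge\sqrt{a_n}\,\nu(A_i)\qquad\text{or}\qquad\nu(A_i)\le2\pi(A_i)/L .
\]
Then $\nu(B_n)\le\sqrt{a_n}+2/L\to0$, and so $\pi(B_n)\to0$. For every admissible $w$,
\begin{equation}\label{osc}
 \nu_w(\omega_n)\le\sqrt{a_n}+2\nu_w(B_n).
\end{equation}

\emph{Nearly balanced weights exist.} Put $w_i=0$ for the bins in $B_n$, and
\[
 w_i=\frac{\pi(A_i)}{\nu(A_i)\,\pi(B_n^c)}
\]
for the other bins. This vector is admissible once $\pi(B_n)\le1/2$. It satisfies $|\nu_w-\pi|_n=2\pi(B_n)\to0$, and $\nu_w(\omega_n)\to0$ by \eqref{osc}. Lemma~\ref{rows}(b) gives $\|\nu_wP-\pi\|_1\to0$. Hence $J(w)\to0$ by \eqref{J}, and therefore $J(\hat w)\to0$.

\emph{Nearly balanced weights recover $\pi$.} Write $\hat\nu=\nu_{\hat w}$ and $h=\hat\nu P$. By \eqref{J}, $|h-\hat\nu|_n\to0$. By \eqref{ui}, both $h(B_n)$ and $h(\omega_n)$ tend to zero. It follows that $\hat\nu(B_n)\to0$, and then $\hat\nu(\omega_n)\to0$ by \eqref{osc}. Lemma~\ref{rows}(b) now gives
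\[
 \|hP-h\|_1=\|hP-\hat\nu P\|_1\le|h-\hat\nu|_n+h(\omega_n)+\hat\nu(\omega_n)\to0 .
\]
Since $\|hP^j-h\|_1\le j\|hP-h\|_1$, Lemma~\ref{cesaro} yields $\|h-\pi\|_1\le k\|hP-h\|_1+\eps_k$ for every $k$. Thus $\|h-\pi\|_1\to0$, and so $|\hat\nu-\pi|_n\to0$.

Applying Lemma~\ref{rows}(b) to $\hat\nu$ and $\pi$, we conclude that
\[
 \max_{S,T\in\cA_n}\bigl|\hat\nu(\one_SP\one_T)-\kappa(S\times T)\bigr|\to0 .
\]
By \eqref{weighted}, the step function with values $n^2\hat w_iM_{ij}/N$ is at cut distance $o(1)$ from $\kappa_n$, and hence from $\kappa$. The same is true of its transpose, and $\frac{n^2}{2N}\hat G_n$ is the average of the two.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Dense graph sequences.}
If $N/n^2\to\lambda\in(0,\infty)$, Theorem~\ref{t1}(i) gives $\dbox(G_n,1-e^{-2\lambda\kappa})\to0$ almost surely for every connected graphon. This removes (K1) and stationarity from Proposition~5.1 of the arXiv version of \citet{AR18}, in whose limit $\lambda$ should be read as $2\lambda$.

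\paragraph{The number of bins.}
Too many bins leave too few referrals in each, while too few bins cause referrals to repeat an edge. For smooth graphons, our lemmas determine the size of both effects.

\begin{proposition}\label{rate}
Let $\kappa$ be Lipschitz and strictly positive on $[0,1]^2$, and suppose $N/n\to\infty$ and $N/n^2\to0$. For the stationary single chain and all large $n$,
\[
 \IE\,\dbox\Bigl(\frac{n^2}{2N}G_n,\ \kappa\Bigr)\asymp\sqrt{\frac nN}+\frac N{n^2},
\]
with constants depending only on $\kappa$.
\end{proposition}

\begin{proof}
Here $p$ is Lipschitz and bounded below by some $\delta>0$. So $\sup_x\omega_n(x)$ and $b_n$ are $O(1/n)$, which is $O(\sqrt{n/N})$. Doeblin's bound gives
\[
 |\operatorname{Cov}(\one_A(X_0),\one_A(X_k))|\le\pi(A)(1-\delta)^k .
\]
Hence $\operatorname{Var}\nu(A_i)\le2\pi(A_i)/(\delta N)$, and $\IE|\nu-\pi|_n\le\sqrt{2n/(\delta N)}$ by the Cauchy--Schwarz inequality. Put $t=N/n^2$. As the cut distances involved are at most $2$, Lemmas~\ref{couple} and~\ref{indep} give
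\[
 \IE\,\dbox\Bigl(\frac{n^2}{2N}G_n,\ \kappa^{(t)}\Bigr)\le C\sqrt{n/N}.
\]
By Taylor expansion, $\dbox(\kappa^{(t)},\kappa)=\|\kappa-\kappa^{(t)}\|_1\sim t\int\kappa^2$, and $\int\kappa^2\ge1$. The triangle inequality gives the upper bound, and also the lower bound $t/2-C\sqrt{n/N}$. Lemma~\ref{lower} gives the lower bound $\gamma\sqrt{n/N}$. A suitable convex combination of the two lower bounds completes the proof.
\end{proof}

For $N\sim\lambda n^{1+\alpha}$, the error is thus of exact order $n^{-\min\{\alpha/2,\,1-\alpha\}}$. For a given sample size, the best number of bins for $G_n$ is of order $N^{3/5}$, and the error is then of order $N^{-1/5}$.

\paragraph{Differential recruitment.}
Consider a multi-type Galton--Watson process in which an individual of type $x$ has at most $c$ children, with an offspring law that depends on $x$ and gives at least one child with probability at least $\theta$. Given their number, let the types of the children be independent with density $p(x,\cdot)$. List the individuals in breadth-first order, and raise a quota from $0$ to $1$ whenever the process would otherwise die out. This is a branching scheme, and it agrees with the original process on the event of survival. Theorem~\ref{t3} therefore holds almost surely on that event. For bounded offspring numbers, this addresses the second open problem of \citet{AR18}: the bias can be removed without knowing the offspring laws and without computing the limiting type distribution.

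The idea of correcting an RDS sample through the equilibrium of its estimated transition matrix goes back to \citet{H97,H07}. It is analysed for block models by \citet{ZRR18}. In our setting the matrix has $n^2$ entries and may be estimated from barely more than $n$ referrals, so most entries are zero and some rows may be empty. This is why we bound the weights and ask only for approximate balance. The correction concerns how many people a participant recruits. Whom they recruit is still assumed to follow $p$.

\paragraph{Open problems.}
\begin{enumerate}
\item[(1)] Theorem~\ref{t2} gives convergence in probability. Which growing trees give almost sure convergence for every connected graphon, as the path does?
\item[(2)] We do not claim that the hypotheses of Theorem~\ref{t3} are necessary. How far can (K2) and the bound on the quotas be relaxed?
\end{enumerate}

\end{document}
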